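# Doubly-Competitive Distribution Estimation by Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Competitive distribution estimation measures an estimator against a genie that knows the distribution but must give equal probabilities to symbols observed equally often. Hao and Orlitsky showed that a near-linear-time estimator comes within $\tilde{\mathcal O}(D_\Phi/n)$ of the genie's KL loss with high probability, where $n$ is the sample size and $D_\Phi$ is the number of distinct positive multiplicities in the sample. This paper proves that guarantee by a short argument, using a different estimator: the Good-Turing formula, with its count replaced at large multiplicities by a Lagrange interpolant. The analysis consists of a single-symbol computation and Bernstein's inequality. It holds at fixed sample size, needs no sample splitting, and bounds the excess loss by $\mathcal O(D_\Phi\log^4 n/n)$ for every alphabet size.

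## 1 Outline

Section 2 states the theorem and compares its proof with earlier work. Section 3 constructs the estimator and proves the theorem. Section 4 deduces the bound on the expected excess loss.

## 2 Setting and Result

**Notation** Let $p$ be a distribution over $[k]$, and let $X^n$ consist of $n\ge2$ independent draws from $p$. The *multiplicity* $N_x$ counts the occurrences of symbol $x$. With $\mathbb 1_x^\mu:=\mathbb 1_{N_x=\mu}$, put

$$\Phi_\mu:=\sum_x\mathbb 1_x^\mu,\qquad M_\mu:=\sum_xp_x\mathbb 1_x^\mu,\qquad D_\Phi:=|\{\mu\ge1:\Phi_\mu>0\}|.$$

Since the multiplicities sum to $n$, we have $1\le D_\Phi\le\min\{\sqrt{2n},k\}$. Logarithms are natural, and $A\lesssim B$ means $A\le CB$ for an absolute constant $C$.

**Excess loss** Given the sample, a distribution $q$ is *natural* if $q_x=q_y$ whenever $N_x=N_y$. Let $\ell(p,q):=\sum_xp_x\log(p_x/q_x)$. The excess loss of an estimator $\hat p$ is

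$$\tilde\ell_{X^n}(p,\hat p):=\ell(p,\hat p(X^n))-\min_{q\text{ natural}}\ell(p,q).$$

The following is the main guarantee of Hao and Orlitsky [1, Theorem 1], with an explicit logarithmic factor. We prove it for a new estimator rather than for theirs.

**Theorem 1.** *There is an estimator $\hat p$, computable in time near-linear in $n$, such that for every $k$ and every distribution $p$ over $[k]$, with probability at least $1-n^{-8}$,*

$$\tilde\ell_{X^n}(p,\hat p)\lesssim\frac{D_\Phi\log^4n}{n}.$$

**Earlier proof** The estimator in [1] has four branches, one of which is a ratio of two random quantities. Its analysis uses two auxiliary samples and nineteen lemmas. These include a comparison of neighboring values $\mathbb E[\Phi_\mu]$ and error bounds for a genie, Good-Turing, and the empirical estimator, all imported from [2, 3]. The resulting loss per multiplicity ranges from $(\log^4n)/n$ to $(\log^6n)/n$.

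The proof below has three lemmas and uses none of those ingredients. Before truncation and normalization, our estimate of $M_\mu$ is linear in the $\Phi_i$, so its error is a single sum over symbols. The only outside tools are Poisson sampling, Bernstein's inequality, and the Lagrange remainder formula.

**Related work** Our starting point is the Good-Turing estimator [4]. The benchmark, and its reduction to estimating the $M_\mu$, are due to Orlitsky and Suresh [5]. Combining factorially reweighted neighbors of $\Phi_\mu$ goes back to Acharya, Jafarpour, Orlitsky, and Suresh [2]. Bounding the loss by a $\chi^2$ distance also follows [1, 2].

The closest smoothing idea is that of Yi and You [6], who pass the Good-Turing correction through a filter that is flat to logarithmic order. They determine the minimax mean squared error for a single $M_\mu$. Theorem 1 instead requires a high-probability bound that scales with the realized $M_\mu$, which we obtain by interpolating on a sparse grid. Han, Niles-Weed, Shen, and Wu [7] bound the expected regret of nonparametric maximum likelihood against a weaker, permutation-invariant genie.

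## 3 Proof of Theorem 1

**Proof sketch** It suffices to estimate each $S_\mu:=nM_\mu$ to within about $\sqrt{S_\mu}$, up to logarithms. The Good-Turing estimate $(\mu+1)\Phi_{\mu+1}$ misses this target by a factor of about $\sqrt\mu$. For large $\mu$, we therefore interpolate $\Phi_{\mu+1}$ from $\Phi_\mu,\Phi_{\mu\pm w},\Phi_{\mu\pm2w},\ldots$, with $w$ of order $\sqrt\mu/\log n$.

The node $\mu$ receives weight close to one, but its fluctuation is shared by the target $S_\mu\approx\mu\Phi_\mu$ and cancels. The other nodes receive weights of order at most $1/w$, which removes the factor $\sqrt\mu$. The bias is negligible because, after reweighting, the function interpolated for each symbol is an exponential.

### The Interpolated Good-Turing Estimator

Set $L:=\lceil15\log n\rceil$, and note that $L\ge4$. We make no attempt to optimize constants. For a multiplicity $\mu\in\{0,\ldots,n\}$, let

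$$m:=\mu+1,\qquad w:=\left\lceil\frac{\sqrt m}{8L}\right\rceil,\qquad t:=\frac1w.$$

Our preliminary estimate of $S_\mu=nM_\mu$ is

$$G_\mu:=\begin{cases}m\,\Phi_{\mu+1}&\text{if }w=1,\\[4pt] m\displaystyle\sum_{|j|\le L}c_j\,a_j\,\Phi_{\mu+jw}&\text{if }w\ge2,\end{cases}$$

where

$$c_j:=\prod_{|i|\le L,\ i\ne j}\frac{t-i}{j-i},\qquad a_j:=\frac{(\mu+jw)!}{\mu!\,m^{jw}}.$$

The $c_j$ are the Lagrange weights for evaluating at $t$ from the nodes $-L,\ldots,L$.

When $w\ge2$, the definition of $w$ gives

$$\sqrt m>8L,\qquad Lw\le\sqrt m/4,\qquad mt\le8L\sqrt m.\tag{1}$$

In particular, every index $\mu+jw$ is positive. Moreover, $a_j$ is a product of $|j|w$ factors, each at most $1+2|j|w/m$. Hence $0<a_j\le e^{2j^2w^2/m}\le2$.

### Interpolating an Exponential

The first lemma shows that the weights concentrate on the central node and reproduce exponentials accurately.

**Lemma 1.** *For $0<t\le1/2$, $1\le|j|\le L$, and $|u|\le1$,*

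$$1-t\le c_0\le1,\qquad|c_j|\le\frac{2t}{|j|}e^{-j^2/(2L)},\qquad\Bigg|\sum_{|i|\le L}c_ie^{ui}-e^{ut}\Bigg|\le\frac1n.$$

*Proof.* Pairing $i$ with $-i$ gives $c_0=\prod_{i=1}^L(1-t^2/i^2)\in[1-2t^2,1]$, which proves the first claim. Consequently,

$$\omega:=\prod_{|i|\le L}|t-i|=t\,c_0\,(L!)^2\le t\,(L!)^2.$$

The second claim follows from

$$|c_j|=\frac{\omega}{|j-t|\,(L+j)!\,(L-j)!}\le\frac{2t}{|j|}\prod_{i=1}^{|j|}\left(1-\frac{|j|}{L+i}\right)\le\frac{2t}{|j|}e^{-j^2/(2L)}.$$

For smooth $f$, the Lagrange remainder formula states that $|\sum_ic_if(i)-f(t)|=\omega|f^{(2L+1)}(\xi)|/(2L+1)!$ for some $\xi\in[-L,L]$. Take $f(y)=e^{uy}$. Since $(2L+1)\binom{2L}{L}\ge4^L$, the error is at most

$$\frac{e^L(L!)^2}{(2L+1)!}\le\left(\frac e4\right)^L\le\frac1n.\qquad\square$$

### The Error of a Single Symbol

Let $\lambda_x:=np_x$ and $\pi_i(\lambda):=e^{-\lambda}\lambda^i/i!$. For now, let the multiplicities be independent with $N_x\sim\mathrm{Poi}(\lambda_x)$. We return to a fixed sample size just before Lemma 3.

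Fix $\mu$, and let $g(i)$ be the coefficient of $\Phi_i$ in $G_\mu$. Define

$$Z_x:=\lambda_x\mathbb 1_x^\mu,\qquad Y_x:=g(N_x)-Z_x,$$

so that $S_\mu=\sum_xZ_x$ and $G_\mu-S_\mu=\sum_xY_x$. Say that $x$ is *near* $\mu$ if

$$|\sqrt{\lambda_x}-\sqrt m|\le2\sqrt L.$$

This condition does not depend on the sample, and it implies

$$m-4\sqrt{Lm}\le\lambda_x\le2m+8L.\tag{2}$$

**Lemma 2.** *If $x$ is near $\mu$, then*

$$|\mathbb E[Y_x]|\le\frac2n\,\mathbb E[Z_x],\qquad|Y_x|\lesssim L\sqrt m,\qquad\mathbb E[Y_x^2]\lesssim L^2\,\mathbb E[Z_x].$$

*Proof.* Drop the subscript $x$ and write $\pi_i$ for $\pi_i(\lambda)$. Then $\mathbb E[Z]=\lambda\pi_\mu$.

**Case 1: $w=1$.** Here $Y=m\mathbb 1^{\mu+1}-\lambda\mathbb 1^\mu$. As $m\pi_{\mu+1}=\lambda\pi_\mu$,

$$\mathbb E[Y]=0,\qquad|Y|\le m+\lambda,\qquad\mathbb E[Y^2]=(m+\lambda)\,\mathbb E[Z].$$

By (2) and $1\le\sqrt m\le8L$, we have $m+\lambda\lesssim L\sqrt m\lesssim L^2$, as required.

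**Case 2: $w\ge2$.** By nearness and (1), $|\sqrt{\lambda/m}-1|\le2\sqrt{L/m}\le1/4$. Thus $m\le2\lambda$ and $|m-\lambda|\le5\sqrt{Lm}$. Put $u:=w\log(\lambda/m)$. Using $|\log y|\le2|y-1|$ at $y=\sqrt{\lambda/m}$, and then (1),

$$|u|\le8w\sqrt{L/m}\le2/\sqrt L\le1.$$

The factors $a_j$ turn Poisson probabilities into an exponential in $j$:

$$a_j\,\pi_{\mu+jw}=\pi_\mu\,(\lambda/m)^{jw}=\pi_\mu\,e^{uj}.\tag{3}$$

Since $\lambda=me^{ut}$, Lemma 1 bounds the bias by

$$|\mathbb E[Y]|=m\pi_\mu\Bigg|\sum_{|j|\le L}c_je^{uj}-e^{ut}\Bigg|\le\frac{m\pi_\mu}{n}\le\frac2n\,\mathbb E[Z].$$

Next, $Y$ equals $mc_0-\lambda$ if $N=\mu$, equals $mc_ja_j$ if $N=\mu+jw$ with $1\le|j|\le L$, and vanishes otherwise. By Lemma 1 and (1),

$$|mc_0-\lambda|\le mt+|m-\lambda|\lesssim L\sqrt m,\qquad m|c_j|\lesssim\frac{L\sqrt m}{|j|}e^{-j^2/(2L)}.$$

As $a_j\le2$, this gives $|Y|\lesssim L\sqrt m$. Applying (3) once more,

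$$\begin{aligned}\mathbb E[Y^2]&=\pi_\mu\Bigg((mc_0-\lambda)^2+\sum_{1\le|j|\le L}(mc_j)^2a_je^{uj}\Bigg)\\&\lesssim L^2m\pi_\mu\Bigg(1+\sum_{1\le|j|\le L}\frac{e^{uj-j^2/L}}{j^2}\Bigg)\\&\lesssim L^2\,\mathbb E[Z],\end{aligned}$$

where the last step uses $uj-j^2/L\le u^2L/4\le1$ and $m\le2\lambda$. $\square$

### Summing over the Symbols

We use Bernstein's inequality [8, Section 2.8] in the following form. If $W_x$ are independent, $|W_x|\le B$, and $\sum_x\mathbb E[W_x^2]\le V$, then with probability at least $1-2e^{-L}$,

$$\Big|\sum_x(W_x-\mathbb E[W_x])\Big|\le\sqrt{2VL}+2BL.$$

Let $A$ be the set of symbols near $\mu$, and let $s:=\sum_{x\in A}\mathbb E[Z_x]$. Since $s\le n$, Lemma 2 bounds the total bias over $A$ by $2$. Bernstein's inequality for the $Y_x$ therefore gives

$$\Big|\sum_{x\in A}Y_x\Big|\lesssim\sqrt{L^3s}+L^2\sqrt m.$$

For the $Z_x$, by (2) we may take $B=2m+8L$ and $V=Bs$, obtaining

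$$s-\sum_{x\in A}Z_x\le\sqrt{2BsL}+2BL\le\frac s2+3BL.$$

Eliminating $s$ shows that, with probability at least $1-4e^{-L}$,

$$\Big(\sum_{x\in A}Y_x\Big)^2\lesssim L^3\sum_{x\in A}Z_x+L^4(m+L).\tag{4}$$

It remains to exclude the symbols outside $A$. For $i\ge1$ and $\lambda>0$, the inequalities $i!\ge(i/e)^i$ and $\log y\le y-1$ give

$$\pi_i(\lambda)\le\exp\left(i-\lambda+2i\log\sqrt{\lambda/i}\right)\le\exp\left(-(\sqrt\lambda-\sqrt i)^2\right).$$

The final bound also holds if $i=0$ or $\lambda=0$. It follows that $\pi_i(\lambda)\le\lambda e^{-L}$ whenever $|\sqrt\lambda-\sqrt i|>\sqrt L+1$. For $i\ge1$ this is because $\pi_i(\lambda)\le\lambda\pi_{i-1}(\lambda)$, and for $i=0$ because $\lambda>L\ge1$. Summing over $x$ and $0\le i\le n$, with probability at least $1-n(n+1)e^{-L}$,

$$|\sqrt{\lambda_x}-\sqrt{N_x}|\le\sqrt L+1\quad\text{for every }x\text{ with }N_x\le n.\tag{5}$$

We now return to a sample of size exactly $n$, in the standard way [9, Section 5.4]. Conditioned on summing to $n$, the Poisson multiplicities are distributed as those of $X^n$. This condition has probability $\pi_n(n)\ge1/(e\sqrt n)$. Hence for $X^n$, statement (5) holds, together with (4) for all $0\le\mu\le n$, except with probability

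$$e\sqrt n\,(n+1)(n+4)\,e^{-L}\le13\,n^{-12.5}\le n^{-8}.$$

Assume these statements hold. By (1), any symbol with $N_x=\mu$ or $g(N_x)\ne0$ satisfies $|N_x-m|\le\sqrt m$, and so $|\sqrt{N_x}-\sqrt m|\le1$. By (5) and $\sqrt L+2\le2\sqrt L$, that symbol is near $\mu$.

The two sums in (4) are therefore exactly $G_\mu-S_\mu$ and $S_\mu$. Also, if $\Phi_\mu>0$, then $S_\mu\ge\lambda_x$ for some near symbol $x$, to which (2) applies. We have proved the following.

**Lemma 3.** *With probability at least $1-n^{-8}$ over $X^n$, every $\mu$ with $\Phi_\mu>0$ satisfies, for $m=\mu+1$,*

$$(G_\mu-S_\mu)^2\lesssim L^3S_\mu+L^4(m+L)\qquad\text{and}\qquad S_\mu\ge m-4\sqrt{Lm}.$$

### The Final Estimator and Its Loss

From here on, $\mu$ ranges over the multiplicities with $\Phi_\mu>0$. There are at most $D_\Phi+1\le2D_\Phi$ of them. We truncate $G_\mu$ from below and normalize:

$$\hat S_\mu:=\max\{G_\mu,\ \mu+1+L^2\},\qquad T:=\sum_\mu\hat S_\mu,\qquad\hat p_x:=\frac{\hat S_{N_x}}{T\,\Phi_{N_x}}.$$

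A natural distribution $q$ that gives total mass $Q_\mu$ to the symbols of multiplicity $\mu$ has loss

$$\ell(p,q)=\sum_{x:\,p_x>0}p_x\log\frac{p_x\Phi_{N_x}}{M_{N_x}}+\sum_\mu M_\mu\log\frac{M_\mu}{Q_\mu}.$$

The first sum does not depend on $q$. The second is nonnegative and vanishes at $Q=M$, so it is the excess loss, as observed in [5]. Take $Q_\mu=\hat S_\mu/T$, and use $\log y\le y-1$ and $\sum_\mu S_\mu=n$:

$$\begin{aligned}n\,\tilde\ell_{X^n}(p,\hat p)&=\sum_\mu S_\mu\log\frac{S_\mu}{\hat S_\mu}+n\log\frac Tn\\&\le\sum_\mu S_\mu\left(\frac{S_\mu}{\hat S_\mu}-1\right)+T-n=\sum_\mu\frac{(S_\mu-\hat S_\mu)^2}{\hat S_\mu}.\end{aligned}\tag{6}$$

Assume the event of Lemma 3, fix $\mu$, and let $\Delta:=|S_\mu-\hat S_\mu|$. There are two possibilities.

- The truncation does not increase the error, so $\Delta\le|G_\mu-S_\mu|$.
- We have $\hat S_\mu=m+L^2>S_\mu$, so $\Delta\le L^2+4\sqrt{Lm}$ and hence $\Delta^2\lesssim L^2\hat S_\mu$.

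In both cases, since $m+L\le\hat S_\mu$ and $S_\mu\le\hat S_\mu+\Delta$,

$$\Delta^2\lesssim L^3S_\mu+L^4\hat S_\mu\lesssim L^3\Delta+L^4\hat S_\mu.$$

Solving this quadratic inequality and using $\hat S_\mu\ge L^2$ gives

$$\Delta^2\lesssim L^6+L^4\hat S_\mu\lesssim L^4\hat S_\mu.$$

Each of the at most $2D_\Phi$ terms in the last sum of (6) is thus $\mathcal O(L^4)$, which is the bound in Theorem 1.

For the running time, sorting the sample yields all nonzero $N_x$ and $\Phi_\mu$. For each $\mu$ with $w\ge2$, the $c_j$ take $\mathcal O(L^2)$ arithmetic operations, and the $a_j$ take $\mathcal O(\sqrt m)$ as running products. There are $\mathcal O(\sqrt n)$ values of $\mu$, and all unseen symbols share one estimate. Hence $\mathcal O(n)$ arithmetic operations suffice after sorting, and Theorem 1 is proved. $\square$

## 4 Proof of the Expected-Loss Bound

To pass to expectations, we need a crude bound that holds for every sample. Lemma 1 and $a_j\le2$ give $|g(i)|\le2m$, and $g(0)=0$. At most $n$ symbols are observed, so $|G_\mu|\le2mn$ and $T\lesssim n^3$. As $\hat S_\mu\ge1$, we always have

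$$\tilde\ell_{X^n}(p,\hat p)=\sum_\mu M_\mu\log\frac{M_\mu T}{\hat S_\mu}\le\log T\lesssim\log n.$$

The exceptional event in Theorem 1 therefore contributes $\mathcal O(n^{-8}\log n)$ to the expectation. Together with $1\le D_\Phi\le\min\{\sqrt{2n},k\}$, this gives the following.

**Corollary 1.** *For every distribution $p$ over $[k]$,*

$$\mathbb E\big[\tilde\ell_{X^n}(p,\hat p)\big]\lesssim\frac{\mathbb E[D_\Phi]\log^4n}{n}\lesssim\min\left\{\frac1{\sqrt n},\frac kn\right\}\log^4n.$$

In particular, the guarantees that [1] derives for structured families by bounding $\mathbb E[D_\Phi]$ also hold for $\hat p$.
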